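# Minimax gain of joint estimation in sparse multivariate regression and minors of the conditional graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A multivariate regression can be fitted one response at a time, or jointly with the help of the conditional graph of its errors. We determine the graphs for which joint fitting can improve the minimax rate when each response has its own $s$ relevant covariates among $p$. In the worst case, no single response gains anything from the others. For the whole coefficient matrix there is a dichotomy. If a class of graphs excludes some binary tree and some chain of triangles as minors, separate regressions are optimal up to a constant, for every design and every covariance in the class. Otherwise, under a sparse eigenvalue condition, some covariance in the class removes the entire factor $\log(ep/s)$ paid for variable selection. The supremum of the gain is exactly $\pi$ for Markov chains and infinite for second-order chains. We also find the order of the largest gain for forests and for banded, planar and degree-three graphs, and the exact asymptotic gain of every fixed covariance under orthogonal designs.

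## 1 Introduction

When several responses are regressed on the same covariates, their errors are usually dependent, and it seems wasteful to ignore this. Without sparsity nothing is wasted, since generalized and ordinary least squares coincide (Zellner, 1962). With sparsity, different responses may use different covariates, and the residual of one response carries information about the error of another. For Gaussian errors, the pattern of dependence is recorded by the conditional graph, whose edges are the nonzero off-diagonal entries of the precision matrix.

Rothman et al. (2010), Yin and Li (2011) and Lee and Liu (2012) estimated the coefficients and the graph together by penalized likelihood. Wang (2013) regressed each response on the covariates and on the residuals of the other responses, so that a conditional variance takes the place of the marginal one. His analysis assumes a lower bound on the nonzero coefficients, and leaves open whether the worst-case risk is reduced. Lounici et al. (2011) showed that many responses can share the cost of variable selection, and Li and Li (2026) obtained minimax rates under partial sharing. These gains come from similarity of the coefficients, which we do not assume. Kotekal and Gao (2023) found the minimax rate for one sparse vector in equicorrelated noise, where the dependence runs along the vector instead of across responses. Closest in form to our results, Kelner et al. (2021) proved that the treewidth of the graph of the *covariates* decides whether a preconditioned Lasso succeeds. Their classification concerns one family of algorithms.

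This paper asks which conditional graphs allow joint estimation to beat separate estimation, and by how much. A coefficient can hide in the noise only by imitating its dependence across responses, and the imitation spends sparsity in every response that it touches. We show that on some graphs there are always enough imitations with disjoint supports. On all other graphs the imitations can be forced to overlap, and a joint estimator takes advantage of this. The two cases are separated by two families of minors.

Section 2 defines the gain, and Section 3 constructs the estimator. The theorems are stated in Section 4 and applied in Section 5. Section 6 is a summary, and the proofs are in the Appendix.

## 2 Preliminaries

Consider
$$Y=XB+E,$$
where $X$ is a fixed $n\times p$ design, $B=(\beta_1,\ldots,\beta_q)$, and the rows of $E$ are independent $N_q(0,\Sigma)$ vectors. Write $\Sigma=(\sigma_{kl})$ and $\Omega=\Sigma^{-1}=(\omega_{kl})$. The conditional regression of Wang (2013) rests on the identity
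$$y^k=X\beta_k+(Y^{-k}-XB_{-k})\gamma_k+\epsilon_k,\qquad \gamma_k=-\Omega_{-k,k}/\omega_{kk},\tag{1}$$
where $\epsilon_k\sim N_n(0,\tilde\sigma_{kk}I)$ is independent of the other errors and $\tilde\sigma_{kk}=1/\omega_{kk}$.

Fix $1\le s\le p/2$ and put $\ell=\log(ep/s)$. Let $\Theta_s$ be the set of $p\times q$ matrices with at most $s$ nonzero entries in each column. For weights $a_k\ge0$, write $\langle u,w\rangle_a=\sum_k a_ku_kw_k$ and $\|u\|_a^2=\langle u,u\rangle_a$. For a matrix, $\|\cdot\|_a^2$ is summed over the rows. Define
$$R_a(\Sigma)=\inf_{\widehat B}\sup_{B\in\Theta_s}\mathbb E\|\widehat B-B\|_a^2,$$
where $\widehat B$ may depend on $\Sigma$. Unit weights give the Frobenius risk $R(\Sigma)$.

Let $r$ be the minimax risk for one response with unit variance, and assume $r<\infty$. The best separate regressions have risk $r\operatorname{tr}\Sigma$. For a graph $G$ on the responses, let $\mathcal M(G)$ consist of the positive definite $\Sigma$ with $\omega_{kl}=0$ for all distinct nonadjacent $k,l$. The **gain** of $G$, for the given $X$ and $s$, is
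$$g(G)=\sup_{\Sigma\in\mathcal M(G)}\frac{r\operatorname{tr}\Sigma}{R(\Sigma)}\ \ge 1 .$$

The function $R_a$ is homogeneous in $\Sigma$. It is monotone in the semidefinite order $\preceq$, because noise can be added to the data. Hence it is continuous at positive definite matrices. Moreover,
$$g(G)\ge \frac{r\sum_k a_k\sigma_{kk}}{R_a(\Sigma)}\qquad\text{for }\Sigma\in\mathcal M(G),\ a\ne0.\tag{2}$$
For positive weights, this follows by rescaling the responses. Responses of weight zero can be given a vanishing weight and estimated separately.

A *minor* of $G$ is obtained by deleting vertices and edges and contracting edges. Let $T_h$ be the complete binary tree with $2^h$ leaves. Let $Z_m$ be the *chain of $m$ triangles*: a path with $m$ edges, together with a new vertex for each edge, joined to both of its ends. Denote by $h(G)$, $m(G)$ and $\kappa(G)$ the largest $h$, $m$ and $\kappa$ such that $T_h$, $Z_m$ and the $\kappa\times\kappa$ grid are minors of $G$. Treewidth and pathwidth are written $\operatorname{tw}$ and $\operatorname{pw}$.

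A *bridge path* is a path, possibly a single vertex, none of whose edges lies on a cycle. In one *round*, at most one bridge path is deleted, with its vertices, from each component of the current graph. The **depth** $D(G)$ is the least number of rounds needed to delete $G$. Allowing trees of bridges instead of paths gives the bridge-depth of Bougeret et al. (2020), who related it to minors resembling $Z_m$.

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants. The vector $w_S$ agrees with $w$ on $S$ and vanishes elsewhere.

## 3 Proposed methodology

The estimator is a Dantzig selector (Candès and Tao, 2007) with an exact sparsity constraint and with a seminorm adapted to the error distribution.

We first describe the error distributions. Let $A$ be a matrix each of whose rows is supported on a clique of $G$, and put $L=\ker A$. Let $Q$ be symmetric, zero at distinct nonadjacent pairs, and positive definite on $L$. Block inversion along $L\oplus L^\perp$ shows that
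$$(Q+\lambda A^TA)^{-1}\in\mathcal M(G)\ \text{ for large }\lambda,\qquad (Q+\lambda A^TA)^{-1}\to\Sigma_0\ \text{ as }\lambda\to\infty.\tag{3}$$
Here $\Sigma_0$ is the covariance of the vector $\xi$ with density proportional to $\exp(-u^TQu/2)$ on $L$.

Fix $v\ge512s\ell$. A **scheme** on $G$ consists of such $A$ and $Q$, weights $a$, a probability measure $t$ on the vertices, a seminorm $N$ on $\mathbb R^q$, and an enlargement $S^+\supseteq S$ of each vertex set $S$. Its *strength* is $\tau=\mathbb E\|\xi\|_a^2$. It must satisfy the following, for some constant $K$.

**(S1)** $\mathbb E\exp\{N(\xi)^2/8\}\le e^{\tau}$.

**(S2)** If $u\in L$ has support $S$ and $w\in\mathbb R^q$, then
$$\langle u,w\rangle_a\le\|u\|_a\Big\{KN(w)\,t(S)^{1/2}+\tfrac18\|w_{S^+}\|_a\Big\}.$$

**(S3)** Each row of $A$ has at most $v/(2s)$ nonzero entries. If $S_1,\ldots,S_p$ cover each vertex at most $2s$ times, then $S_1^+,\ldots,S_p^+$ cover each vertex at most $v$ times.

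For a matrix $W$ with rows $W_1,\ldots,W_p$, let $\mathcal N(W)^2$ be the sum of the $2s$ largest values of $N(W_j)^2$.

> *Algorithm 1.*
>
> *Step 1.* Choose a scheme and a large $M$, and set $\mathcal N_M(W)=\mathcal N(W)+M\|WA^T\|_F$.
>
> *Step 2.* Let $\widehat B$ minimize $\mathcal N_M\{n^{-1}X^T(Y-XB)\}$ over $B\in\Theta_s$.

The minimum is attained because $\Theta_s$ is a finite union of subspaces. Lemma 3 bounds the weighted risk by a multiple of $s(\tau+\ell)/n$, whereas separate regressions have weighted risk of order $s\tau\ell/n$.

## 4 Minimax properties

Our upper bound on the gain holds for every design. The other results use one of the following conditions.

**(A1)** Every principal submatrix of $n^{-1}X^TX$ of order at most $v$ has its eigenvalues in $[1/2,2]$.

**(A2)** $X^TX=nI$, $s\to\infty$ and $p/s\to\infty$, while $q$ and $\Sigma$ are fixed.

Condition (A1) allows $p\gg n$. With $v=512s\ell$, it holds with high probability for a standard Gaussian design when $n\ge Cs\ell^2$. Under (A1), the proof of Theorem 2 gives
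$$r\asymp s\ell/n,\qquad R(\Sigma)\ge s\operatorname{tr}\Sigma/(2n).\tag{4}$$
The order $s\operatorname{tr}\Sigma/n$ is that of least squares with all supports known.

**Theorem 1** (Limits of the gain). *For every design with $r<\infty$ and every positive definite $\Sigma$, the following hold.*

*(a) The minimax risk over $\Theta_s$ for estimating $\beta_k$ alone, from all the responses, equals $r\sigma_{kk}$.*

*(b) $R(\Sigma)\ge r\sum_k\tilde\sigma_{kk}$.*

*(c) Every graph satisfies $g(G)\le\pi D(G)$, and*
$$D(G)\le4\{\operatorname{pw}(G)+1\}\{\operatorname{tw}(G)+1\}\log_2\{2m(G)+2\}.\tag{5}$$

**Theorem 2** (Attainable gain). *Let $\mu(G)=h(G)+\log\{1+m(G)\}+\kappa(G)$. Under (A1), $g(G)\ge c\min\{\ell,\mu(G)\}$. Consequently,*
$$c\min\{\ell,D(G)^{1/22}\}\le g(G)\le C\min\{\ell,D(G)\}.$$

**Theorem 3** (Dichotomy). *Let $\mathcal G$ be any class of graphs.*

*(i) If $h(G)$ and $m(G)$ are both bounded on $\mathcal G$, there is $c_{\mathcal G}>0$ such that*
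$$c_{\mathcal G}\,r\operatorname{tr}\Sigma\le R(\Sigma)\le r\operatorname{tr}\Sigma$$
*for all $X$ and $s$ with $r<\infty$, all $G\in\mathcal G$ and all $\Sigma\in\mathcal M(G)$.*

*(ii) Otherwise, for all $X$ and $s$ satisfying (A1), there are $G\in\mathcal G$ and $\Sigma\in\mathcal M(G)$ with*
$$R(\Sigma)\asymp s\operatorname{tr}\Sigma/n .$$

For a nonempty set $S$ of responses, let $\Lambda(S)$ be the largest eigenvalue of $(\Omega_{SS})^{-1}$, the conditional covariance of these responses given the rest. Put
$$\Phi(\Sigma)=\max\Big\{\sum_S\alpha_S\Lambda(S):\ \alpha_S\ge0,\ \sum_{S\ni k}\alpha_S\le1\text{ for all }k\Big\}.$$

**Theorem 4** (Exact constants). *Under (A2), $R(\Sigma)/r\to\Phi(\Sigma)$. If also $(n-p)/\ell\to\infty$, this limit is attained without knowledge of $\Sigma$. The supremum of $g(G)$ over all paths $G$, all designs and all $s$ is exactly $\pi$.*

By Theorem 1(a), the conditional variance in (1) cannot replace the marginal variance uniformly for any one response. A gain for the whole matrix is possible because the least favorable configurations of different responses need not be compatible. Neither treewidth nor pathwidth decides when this happens: both equal two for $Z_m$, whose gain is unbounded.

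## 5 Examples

### 5.1 Classes of graphs

A graph has bandwidth at most $b$ if its vertices can be numbered so that adjacent vertices differ by at most $b$. This is the graph of a Markov chain of order $b$.

**Corollary 1.** *Under (A1), the largest gain among graphs on $q$ vertices in each class below is of order $\min(\ell,f)$.*

| Class | $f$ |
|---|---|
| Paths | $1$ |
| Forests | $\log(eq)$ |
| Bandwidth at most $b$, for $2\le b<q$ | $b\log(eq/b)$ |
| Planar graphs | $\sqrt q$ |
| Maximum degree at most three | $q$ |

The formula for bandwidth $b$ fails at $b=1$. Since $D(G)\le q$, graphs of degree three allow the same order of gain as the complete graph.

### 5.2 Specific covariances

For two responses with unit variances and correlation $\rho$,
$$\Phi(\Sigma)=\max\{2(1-\rho^2),\,1+|\rho|\}.$$
For $|\rho|\le1/2$, this is the sum of the two conditional variances. The asymptotic gain peaks at $4/3$ when $|\rho|=1/2$, and returns to one as $|\rho|\to1$.

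A large gain does not require unequal variances. Place independent standard normal variables on the $q=2^{h+1}-1$ vertices of $T_h$. Let the error at a vertex be their sum along the path from the root, scaled to unit variance.

**Corollary 2.** *For this covariance, if (A1) holds with $v\ge512s\max(\ell,h+1)$, then*
$$R(\Sigma)\asymp\frac{qs}{n}\Big(1+\frac{\ell}{h+1}\Big)\asymp\frac sn\Big(\sum_k\sigma_{kk}+\ell\sum_k\tilde\sigma_{kk}\Big).$$

Here the price of selection is paid only on the conditional variances. It disappears from the rate once $q$ is a fixed positive power of $p/s$.

## 6 Summary

Error dependence can improve the minimax rate on a class of conditional graphs exactly when the class has arbitrarily large binary trees or arbitrarily long chains of triangles as minors. In that case it can remove the whole cost of variable selection. The gain of a graph is a supremum over covariances, and Theorem 1(b) shows that a large gain requires small conditional variances.

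Two questions remain open. For general graphs we have determined the gain only up to a polynomial, and we do not expect the exponent $22$ to be sharp. Also, Algorithm 1 uses knowledge of the error model and a combinatorial search. We have an efficient procedure for unknown $\Sigma$ only in the setting of Theorem 4.

## Appendix

**Proof of Theorem 1.** By the minimax theorem (Le Cam, 1986), $r$ is the supremum of the Bayes risks over priors on $s$-sparse vectors. Fix a prior $\Pi$ with Bayes risk at least $r-\varepsilon$. In each use of $\Pi$, we let $\varepsilon\to0$ at the end.

(a) Using $y^k$ alone gives the upper bound. For the lower bound, apply Lemma 1 below to the single vector $u=\Sigma_{\cdot k}/\sqrt{\sigma_{kk}}$, with all weight on response $k$.

(b) Draw the vectors $\beta_k/\sqrt{\tilde\sigma_{kk}}$ independently from $\Pi$. Revealing $B_{-k}$ can only lower the Bayes risk for $\beta_k$. By (1), it leaves a univariate problem with noise variance $\tilde\sigma_{kk}$, whose Bayes risk is at least $(r-\varepsilon)\tilde\sigma_{kk}$. Sum over $k$.

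(c) Let $\xi\sim N(0,\Sigma)$ with $\Sigma\in\mathcal M(G)$. Let $V_i$ be the set of vertices removed in the first $i$ rounds of an optimal deletion. The increments
$$\xi^{(i)}=\mathbb E(\xi\mid\xi_{V_i})-\mathbb E(\xi\mid\xi_{V_{i-1}})$$
are independent and sum to $\xi$. Choose $i$ such that the covariance $\Sigma^{(i)}\preceq\Sigma$ of $\xi^{(i)}$ has trace at least $\operatorname{tr}\Sigma/D(G)$.

Outside $V_{i-1}$, the precision matrix of $\xi'=\xi-\mathbb E(\xi\mid\xi_{V_{i-1}})$ is a principal submatrix of $\Omega$. Thus $\xi'$ is Markov on $G-V_{i-1}$ and independent across its components. Consider a component from which round $i$ deletes a bridge path $P$. Removing the edges of $P$ splits the component into parts, each containing one vertex of $P$. Hence $\xi'_P$ is a Markov chain, and each $\xi^{(i)}_k$ in the component is a multiple of one coordinate of this chain.

Cut the chain at its zero correlations into independent pieces. After rescaling, each piece has positive correlations that multiply along the path. It is therefore distributed as a sample of the Ornstein–Uhlenbeck process
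$$U(y)=\sqrt2\int_{-\infty}^ye^{-(y-z)}\,d\mathcal W(z),$$
where $\mathcal W$ is a Brownian motion. On the coordinates attached to one piece, we may thus write $\xi_k^{(i)}=c_kU(y_k)$.

For $\phi\in[0,\pi)$ and $j\in\mathbb Z$, let $f_j(y)=(2/\pi)^{1/2}\sin(y-\phi)$ on $[\phi+j\pi,\phi+(j+1)\pi]$, and let $f_j=0$ elsewhere. The variables
$$\zeta_j=2^{-1/2}\int(f_j+f_j')\,d\mathcal W$$
are independent and standard normal, and $\operatorname{Cov}\{U(y),\zeta_j\}=f_j(y)$. The vectors $u_j=(c_kf_j(y_k))_k$ have disjoint supports. By Bessel's inequality, $\sum_ju_ju_j^T$ is dominated by the corresponding block of $\Sigma^{(i)}$. Furthermore,
$$\sum_j\|u_j\|^2=\frac2\pi\sum_kc_k^2\sin^2(y_k-\phi),$$
and the average of this over $\phi$ is $\pi^{-1}\sum_kc_k^2$.

For each piece, choose a phase that reaches the average, and collect all the vectors. Lemma 1 gives
$$R(\Sigma)\ge \frac{r\operatorname{tr}\Sigma^{(i)}}{\pi}\ge\frac{r\operatorname{tr}\Sigma}{\pi D(G)}.$$
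Inequality (5) is Lemma 2. ∎

**Lemma 1.** *If $u_1,\ldots,u_J$ have disjoint supports and $\sum_ju_ju_j^T\preceq\Sigma$, then $R_a(\Sigma)\ge r\sum_j\|u_j\|_a^2$.*

**Proof of Lemma 1.** Draw $\theta_1,\ldots,\theta_J$ independently from $\Pi$, and set $B=\sum_j\theta_ju_j^T\in\Theta_s$. The data can be represented as
$$Y=\sum_j(X\theta_j+z_j)u_j^T+E',$$
where the $z_j$ are independent $N_n(0,I)$ vectors and $E'$ is independent noise. Reveal every $X\theta_j+z_j$. For $k$ in the support of $u_j$, the Bayes risk for $\beta_k=u_{jk}\theta_j$ is still at least $u_{jk}^2(r-\varepsilon)$. Multiply by $a_k$ and sum. ∎

**Lemma 2.** *Every graph satisfies (5).*

**Proof of Lemma 2.** Write $m=m(G)$ and $w=\operatorname{tw}(G)+1$. Take a component of the current graph and an optimal path decomposition of it with nonempty bags. Choose a path $P$ from the first bag to the last. It meets every bag, so deleting it lowers the largest bag size. It therefore suffices to delete $P$, possibly with other vertices, in $4w\log_2(2m+2)$ rounds. All components are treated in parallel.

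An *ear* is a path that has two distinct ends on $P$ and shares no other vertex and no edge with $P$. Its *span* is the subpath of $P$ between its ends. We claim that there are at most $J=m(2m+1)^2$ vertex-disjoint ears.

Suppose there are more. Their ends are distinct, so edge-disjoint spans are vertex-disjoint. If $m+1$ spans are disjoint, the corresponding ears together with $P$ give a $Z_{m+1}$ minor, which is impossible. Hence some $m$ edges meet all the spans, and one edge $e$ lies in more than $(2m+1)^2$ of them.

These ears join the two parts of $P-e$. By the Erdős–Szekeres theorem, $2m+2$ of them meet the two parts in the same order or in opposite orders. They form a subdivided ladder with $2m+2$ rungs. Contracting the odd steps of one rail and the even steps of the other again yields a $Z_{m+1}$ minor. This proves the claim.

Now take a tree decomposition of the component with bags of size at most $w$. The bags meeting an ear form a subtree, and no $J+1$ of these subtrees are disjoint. For subtrees of a tree, the packing and piercing numbers are equal. Thus we can mark at most $J$ bags whose union meets every ear.

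Choose a node of the tree whose removal leaves at most half of the marked nodes in each branch. Delete its bag, one vertex per round, and recurse in parallel on the branches. All marked bags are deleted within
$$w\lceil\log_2(J+1)\rceil\le3w\log_2(2m+2)$$
rounds. No ear remains, so every remaining path between two vertices of $P$ runs along $P$. Each component therefore contains at most one segment of $P$, and that segment is a bridge path. One more round deletes the rest of $P$. ∎

**Proof of Theorem 2.** We first verify (4). Lemma 3 below applies to one vertex with $A=0$, $Q=a=K=1$ and $N=|\cdot|$, and gives $r\le Cs\ell/n$. Theorem 1 of Candès and Davenport (2013) states that
$$r\ge \frac{ps}{\|X\|_F^2}\max\{1,c\log(p/s)\}.$$
This gives the matching lower bound, since $\|X\|_F^2\le2np$. When all responses are known to use the same $s$ covariates, least squares is minimax and has risk at least $s\operatorname{tr}\Sigma/(2n)$. So (4) holds, and $g(G)\le C\ell$.

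By (2)–(4) and Lemmas 3 and 4, a scheme on any minor of $G$ implies
$$g(G)\ge cK^{-2}\min(\tau,\ell).\tag{6}$$
We construct three schemes. Condition (S1) will follow from the bound
$$\mathbb E\exp(z^TFz/8)=\det(I-F/4)^{-1/2}\le e^{\operatorname{tr}F/4},\tag{7}$$
valid for a standard normal vector $z$ and $0\preceq F\preceq2I$.

*Binary trees.* Suppose $512s(h+1)\le v$. On $T_h$, take $A=0$ and
$$u^TQu=u_{\rm root}^2+\sum_{\{k,l\}\text{ an edge}}(u_k-u_l)^2 .$$
Then $\xi_k$ is a sum of independent standard normal variables along the path from the root to $k$. Let both $a$ and $t$ be the uniform probability on the leaves, so that $\tau=h+1$.

A *block* $I$ is the set of leaves below a vertex, and $\bar w_I$ is the average of $w$ on $I$. We use the dyadic form of the mean oscillation norm of John and Nirenberg (1961):
$$N(w)^2=\max\Big\{\|w\|_a^2,\ \max_I|I|^{-1}\sum_{k\in I}(w_k-\bar w_I)^2\Big\}.$$
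At $w=\xi$, each of these $2^{h+1}$ terms is at most the mean square, over the leaves of a subtree, of the path sums started at the root of that subtree. This quadratic form has trace at most $h+1$. Summing over levels, its operator norm is at most $1+\frac12+\frac14+\cdots=2$. By (7), the expectation in (S1) is at most $2^{h+1}e^{(h+1)/4}\le e^\tau$.

For (S2), it suffices to prove
$$\|w_S\|_a^2\le512\,t(S)N(w)^2+\tfrac1{64}\|w_{S^+}\|_a^2.\tag{8}$$
We use a Calderón–Zygmund stopping rule. The *density* of $I$ is $t(S\cap I)/t(I)$, and $I$ is *dense* if its density exceeds $1/128$. If the root block is dense, take $S^+=S$, and (8) is immediate.

Otherwise, consider the maximal blocks that have a dense child. They are disjoint and cover the leaves in $S$. By maximality none of them is dense, so their densities lie in $(1/256,1/128]$. Let $S^+$ be the union of $S$ and these blocks. Summing over them,
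$$\|w_S\|_a^2\le2\sum_It(I)N(w)^2+2\sum_It(S\cap I)\bar w_I^2 .$$
The two bounds on the densities and Jensen's inequality give (8). Hence $K=23$ suffices.

For (S3), a leaf in $S_j^+$ lies in a block where $S_j$ has density above $1/256$. In a fixed block the densities of $S_1,\ldots,S_p$ sum to at most $2s$, so this happens for at most $512s$ indices $j$. Each leaf lies in $h+1$ blocks, and (S3) follows.

*Chains of triangles.* We give a version with an integer width $1\le d\le\ell$, which is needed for Corollary 1. Let $\mathcal C\subseteq\mathbb R^{2d-1}$ consist of the values at $1,\ldots,2d-1$ of the polynomials of degree less than $d$. It has dimension $d$ and is defined by the vanishing of $d$-th differences. More than half of the entries of any nonzero member are nonzero.

Given $H\ge1$, arrange the responses in consecutive groups of size $2d-1$, labelled
$$x_0,\ \theta_1,\ x_1,\ \ldots,\ \theta_{2^H-1},\ x_{2^H-1}.$$
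Let $2^{\nu(i)}$ be the largest power of two dividing $i$. Define $L$ by
$$x_0=0,\qquad \theta_i\in\mathcal C,\qquad x_i-x_{i-1}=18^{\nu(i)}\theta_i .\tag{9}$$
Each scalar equation involves at most $\max(3,d+1)$ responses, which form a clique in the band graph of bandwidth $4d-2$. For $d=1$, they form a clique of $Z_{2^H-1}$.

Let $u^TQu=\sum_i\|\theta_i\|^2$. Then the groups $\theta_i$ of $\xi$ are independent standard normal vectors in $\mathcal C$.

Associate with $i$ the dyadic interval $I_i=\{i-2^{\nu(i)},\ldots,i+2^{\nu(i)}-1\}$. For each of the $H$ values of $\nu$, these intervals partition $\{0,\ldots,2^H-1\}$. Give every response in $\theta_i$ the weight $a_i=2^{-H}|I_i|$, and give the groups $x_y$ weight zero. Then $\tau=dH$.

Let $t$ be uniform on the responses in the groups $x_y$, and let $S^+=S$. Condition (S3) holds. Writing $w_i$ for the part of $w$ on the group $\theta_i$, set
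$$N(w)^2=\max_y\sum_{i:\,y\in I_i}\|w_i\|^2 .$$
At $w=\xi$, this is a maximum of $2^H$ chi-squared variables with $dH$ degrees of freedom. So (7) gives (S1).

To prove (S2), let $u=(x,\theta)\in L$ have support $S$. Call $i$ *light* if each half of $I_i$ contains some $y$ with $x_y=0$, and *heavy* otherwise. The maximal heavy intervals are disjoint, and $x_y\ne0$ on at least half of each. Since every $x_y$ lies in $\mathcal C$, their union has at most $4t(S)2^H$ points. Therefore
$$\sum_{i\text{ heavy}}a_i\|w_i\|^2=2^{-H}\sum_y\ \sum_{i\text{ heavy}:\,y\in I_i}\|w_i\|^2\le4t(S)N(w)^2.\tag{10}$$

If $i$ is light, sum the last equation of (9) between a zero of $x$ in the left half of $I_i$ and a zero in the right half. The sum contains $\theta_i$, and all its other terms have smaller $\nu$. Hence
$$\|\theta_i\|\le\sum_{e\ge1}18^{-e}\sum_{i'\in\mathcal D_e(i)}\|\theta_{i'}\|,$$
where $\mathcal D_e(i)$ is the set of $i'$ with $I_{i'}\subset I_i$ and $\nu(i')=\nu(i)-e$. This set has at most $2^e$ members, each with $a_{i'}=2^{-e}a_i$. For fixed $e$, the sets $\mathcal D_e(i)$ are disjoint. The Cauchy–Schwarz inequality gives
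$$\sum_ia_i\Big(\sum_{i'\in\mathcal D_e(i)}\|\theta_{i'}\|\Big)^2\le4^e\|u\|_a^2 .$$
By Minkowski's inequality,
$$\Big(\sum_{i\text{ light}}a_i\|\theta_i\|^2\Big)^{1/2}\le\sum_{e\ge1}9^{-e}\|u\|_a=\tfrac18\|u\|_a.\tag{11}$$
Split $\langle u,w\rangle_a$ into its heavy and light terms. Inequalities (10) and (11) give (S2) with $K=2$.

*Codes and grids.* Suppose that the rows of $A$ are supported on cliques of size at most six. Suppose also that every nonzero $u\in L$ is nonzero on at least a fraction $\delta>0$ of a vertex set $V_0$. Take
$$a=1_{V_0},\qquad Q=\operatorname{diag}(a),\qquad N=\|\cdot\|_a,\qquad S^+=S,$$
and let $t$ be uniform on $V_0$. Then $\|\xi\|_a^2$ is chi-squared with $\dim L$ degrees of freedom. By (7) and the Cauchy–Schwarz inequality, this is a scheme with
$$\tau=\dim L,\qquad K=\delta^{-1/2}.\tag{12}$$

For the grid we impose one relation per triangle, as Colin de Verdière (1998) did to produce large kernels. Take variables $u_{ij}$ for $0\le i<d$ and $1\le j\le2d-i$. Impose
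$$u_{i+1,j}=u_{i,j+1}-u_{ij}\qquad(0\le i<d,\ 1\le j<2d-i),$$
with $u_{dj}$ read as zero. Row $0$ determines $u$, and it consists of the values at $1,\ldots,2d$ of an arbitrary polynomial of degree less than $d$. With $V_0$ equal to row $0$, we get $\tau=d$ and $\delta=1/2$ in (12).

Represent $(i,j)$ by the two adjacent grid points $(i,2j+i-1)$ and $(i,2j+i)$. Variables in a common relation then have adjacent representatives. So the scheme lives on a minor of the $4d\times4d$ grid.

*Conclusion.* Apply (6) to the tree of height $\min\{h(G),\lfloor\ell\rfloor-1\}$, the chain with $d=1$ and $H=\lfloor\log_2(m(G)+1)\rfloor$, and the grid with $d=\lfloor\kappa(G)/4\rfloor$. The cases $H=0$ and $d=0$ are covered by $g\ge1$. This gives $g(G)\ge c\min\{\ell,\mu(G)\}$.

The grid theorem of Chuzhoy and Tan (2021) implies $\operatorname{tw}(G)\le C\kappa(G)^{10}$. Theorem 1.1 of Groenland et al. (2020) gives $\operatorname{pw}(G)\le\{\operatorname{tw}(G)+1\}h(G)+1$. By (5), $D(G)\le C\mu(G)^{22}$. Together with Theorem 1(c), this completes the proof. ∎

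**Lemma 3.** *Assume (A1) and fix a scheme. If $M$ is large enough, then for all $\Sigma$ in a neighborhood of $\Sigma_0$, Algorithm 1 satisfies*
$$\sup_{B\in\Theta_s}\mathbb E\|\widehat B-B\|_a^2\le CK^2s(\tau+\ell)/n .$$

**Proof of Lemma 3.** Let $\Delta\in\Theta_{2s}$ have rows $\Delta_j$ with supports $S_j$, and put $W=n^{-1}X^TX\Delta$.

Suppose first that every row of $\Delta$ lies in $L$. Since $t(S_j)\le1$ and $\sum_jt(S_j)\le2s$,
$$\sum_jN(W_j)^2t(S_j)\le\mathcal N(W)^2.$$
For each $k$, the set $\{j:k\in S_j^+\}$ contains the support of column $k$ of $\Delta$ and has at most $v$ elements. Applying (A1) column by column gives
$$\sum_j\|(W_j)_{S_j^+}\|_a^2\le4\|\Delta\|_a^2.$$
By (A1), (S2) and the Cauchy–Schwarz inequality,
$$\tfrac12\|\Delta\|_a^2\le\sum_j\langle\Delta_j,W_j\rangle_a\le\|\Delta\|_a\Big\{K\mathcal N(W)+\tfrac14\|\Delta\|_a\Big\}.$$
Thus
$$\|\Delta\|_a\le4K\mathcal N(W).\tag{13}$$

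For general $\Delta$, project each row orthogonally onto the vectors of $L$ supported in $S_j$. The resulting matrix $\Delta^0\in\Theta_{2s}$ satisfies (13). There are finitely many possible supports, so some $M_1$ depending only on $A$ satisfies
$$\|\Delta-\Delta^0\|_F\le M_1\|\Delta A^T\|_F\le2M_1\|WA^T\|_F .$$
The last step uses (A1), since the columns of $\Delta A^T$ are $v$-sparse by (S3). Both sides of (13) are seminorms in $\Delta$, and hence Lipschitz. Therefore, for large $M$,
$$\|\Delta\|_a\le4K\mathcal N_M(W)\qquad\text{for all }\Delta\in\Theta_{2s}.$$
The definition of $\widehat B$ and the triangle inequality now give
$$\|\widehat B-B\|_a\le8K\mathcal N_M(n^{-1}X^TE).\tag{14}$$

At $\Sigma=\Sigma_0$, we have $EA^T=0$. Row $j$ of $n^{-1}X^TE$ equals $c_j\xi_j$, where $c_j^2\le2/n$ and $\xi_j$ has the law of $\xi$. Let $\Xi$ have rows $\xi_j$. By convexity and (S1),
$$\exp\Big\{\frac{\mathbb E\,\mathcal N(\Xi)^2}{16s}\Big\}\le\frac1{2s}\sum_{j=1}^p\mathbb E\,e^{N(\xi_j)^2/8}\le e^{\tau+\ell}.$$
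Hence $\mathbb E\,\mathcal N_M(n^{-1}X^TE)^2\le32s(\tau+\ell)/n$ at $\Sigma_0$. This expectation is continuous in $\Sigma$ and does not involve $B$. The lemma follows from (14). ∎

**Lemma 4.** *If $G'$ is a minor of $G$, then $g(G')\le g(G)$.*

**Proof of Lemma 4.** Kelner et al. (2021) also transfer Gaussian models from a minor to the host graph. Represent the vertices of $G'$ by disjoint connected sets in $G$, and choose a representative in each set.

Given $\Sigma'\in\mathcal M(G')$, define a symmetric matrix $Q$ as follows. Place each diagonal entry of $(\Sigma')^{-1}$ at the corresponding representative. Place each nonzero off-diagonal entry on one edge joining the corresponding sets. Put one on the diagonal at vertices outside all the sets, and zero everywhere else. Let $A$ impose $u_k=u_l$ along every edge inside a set.

Then $Q$ is positive definite on $L$. By (3), the covariance of the representatives tends to $\Sigma'$. Apply (2) with unit weights on the representatives and zero weights elsewhere, estimating from the representatives alone. The result follows from the continuity of $R$ at $\Sigma'$. ∎

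**Proof of Theorem 3.** A graph that excludes a given forest on $f$ vertices as a minor has pathwidth at most $f-2$ (Bienstock et al., 1991). In case (i), $\operatorname{pw}$, $\operatorname{tw}$ and $m$ are therefore bounded on $\mathcal G$, and Theorem 1(c) applies. In case (ii), some $G\in\mathcal G$ has $\mu(G)\ge\ell$. Theorem 2 gives $g(G)\ge c\ell$, and (4) gives the assertion. ∎

**Proof of Theorem 4.** By sufficiency and scaling, it is enough to consider independent rows $z_j=b_j+\xi_j$ with $\xi_j\sim N(0,\Sigma)$. On this scale, the univariate minimax risk is $(2+o(1))s\ell$ when $s\to\infty$ and $p/s\to\infty$ (Donoho et al., 1992; see also Guo et al., 2024). Note that
$$\Lambda(S)=\max\{\|u\|^2:\ u=u_S,\ u^T\Omega u\le1\},$$
and that $u^T\Omega u\le1$ is equivalent to $uu^T\preceq\Sigma$.

For the lower bound, take optimal weights $\alpha_S$ and maximizing vectors $u^S$. Reserve $\lfloor p/2^q\rfloor$ rows for each $S$ with $\alpha_S>0$. On these rows use $\theta^S(u^S)^T$, where the $\theta^S$ have independent, nearly least favorable priors with sparsities $\lfloor\alpha_Ss\rfloor$. The resulting matrix lies in $\Theta_s$. As in Lemma 1, the rows of $S$ contribute at least $(2+o(1))\alpha_S\Lambda(S)s\ell$ to the Bayes risk.

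For the upper bound, linear programming duality gives $\eta_k\ge0$ with
$$\sum_k\eta_k=\Phi(\Sigma),\qquad \Lambda(S)\le\eta(S):=\sum_{k\in S}\eta_k .$$
Fix $\delta>0$. Estimate $b_j$ by $z_j$ if $z_j^T\Omega z_j>(2+\delta)\ell$, and by zero otherwise. By the chi-squared tail bound, the zero rows contribute $O(pe^{-\ell})=O(s)$. A nonzero row with support $S_j$ has loss at most
$$\|\xi_j\|^2+\eta(S_j)\Big\{\sqrt{(2+\delta)\ell}+\sqrt{\xi_j^T\Omega\xi_j}\Big\}^2 .$$
There are at most $qs$ such rows, and $\sum_j\eta(S_j)\le s\Phi(\Sigma)$. The total risk is thus at most $(2+\delta+o(1))\Phi(\Sigma)s\ell$. Let $\delta\to0$ slowly.

If $\Sigma$ is unknown, replace it by the least squares residual covariance $\widehat\Sigma$. This has $n-p$ degrees of freedom and is independent of the $z_j$. Outside an event whose probability is exponentially small in $n-p$, and hence $o(e^{-\ell})$,
$$(2+\delta)\widehat\Sigma\succeq(2+\delta/2)\Sigma.$$
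So the bound for the zero rows persists. For the other rows, the threshold in the bound is multiplied by the largest eigenvalue of $\Omega\widehat\Sigma$, whose mean tends to one.

It remains to treat paths. Theorem 1(c) gives $g\le\pi$. For the converse, take $\sigma_{kl}=\rho^{|k-l|}$ with $0<\rho<1$. Then
$$(1-\rho^2)\,u^T\Omega u=\rho\sum_{k<q}(u_{k+1}-u_k)^2+(1-\rho)^2\|u\|^2+\rho(1-\rho)(u_1^2+u_q^2).$$
In particular, $\Lambda(S)\le(1+\rho)/(1-\rho)$ for every $S$.

Suppose that $S$ has $j$ elements and avoids $1$ and $q$, and put $\psi_j=\sin\{\pi/(2j+2)\}$. The smallest Dirichlet eigenvalue on a run of at most $j$ vertices is at least $4\psi_j^2$. Therefore
$$\frac1{\Lambda(S)}\ge\frac{4\rho\psi_j^2+(1-\rho)^2}{1-\rho^2}\ge\frac{4\sqrt\rho\,\psi_j}{1+\rho}.$$
We have $2j\psi_j\to\pi$ as $j\to\infty$. For bounded $j$, the middle expression tends to infinity as $\rho\to1$. Given $\delta>0$, we can thus fix $\rho$, independently of $q$, so that $\Lambda(S)\le(1+\delta)|S|/\pi$ for all such $S$. It follows that
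$$\Phi(\Sigma)\le\frac{(1+\delta)q}{\pi}+\frac{2(1+\rho)}{1-\rho}.$$
Since $\operatorname{tr}\Sigma=q$, letting $q\to\infty$ and then $\delta\to0$ shows that $\pi$ is sharp. ∎

**Proof of Corollary 1.** For the upper bounds, use $g\le C\min(\ell,D)$. A path has depth one, and every graph has depth at most $q$. In the other classes, delete separators recursively, one vertex per round. A forest is halved by one vertex, and a banded graph by $b$ consecutive vertices. A planar graph on $j$ vertices is split into parts of size at most $2j/3$ by $C\sqrt j$ vertices (Lipton and Tarjan, 1979). In each case $D\le Cf$.

For the lower bounds, isolated vertices may be added by Lemma 4. Theorem 2, applied to binary trees and grids, settles forests and planar graphs.

For bandwidth $b$, use the chain scheme with $d=\min(\lceil b/8\rceil,\lfloor\ell\rfloor)$ and the largest $H$ such that $(2^{H+1}-1)(2d-1)\le q$. Then $4d-2\le b$, $H\ge1$ and $H\ge c\log(eq/b)$. Now apply (6) with $\tau=dH$.

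For degree three, we use the codes of Gallager (1963). There is an absolute $\delta>0$ such that, for every large multiple $j$ of six, some $(j/2)\times j$ zero–one matrix $A$ has three ones per column, six ones per row, and no set of fewer than $\delta j$ columns that is dependent modulo two. Columns that are independent modulo two are independent over the reals. So (12) gives a scheme with $\tau\ge j/2$ and bounded $K$.

The graph of this scheme joins two columns when they share a row, and has degree at most $15$. Replacing each vertex by a path of $15$ vertices shows that it is a minor of a graph of degree at most three on $15j$ vertices. Apply (6). ∎

**Proof of Corollary 2.** After undoing the scaling, levels $0,\ldots,i$ carry the error distribution of the scheme on $T_i$. By Lemma 3, the $2^i$ responses at level $i$ can be estimated with total risk at most
$$C\,\frac{2^i}{i+1}\cdot\frac{s(i+1+\ell)}n .$$
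Summing over $i\le h$ gives the upper bound.

The conditional variance is $1/(h+1)$ at a leaf and $1/\{3(i+1)\}$ at level $i<h$. Hence $\sum_k\tilde\sigma_{kk}\asymp q/(h+1)$. Theorem 1(b) and (4) give the lower bound. ∎
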